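# On the Minimax Complexity of the Proximal Gradient Algorithm with Intermittent Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient algorithm with a fixed stepsize $\gamma\le 1/L$ when it may be interrupted a limited number of times by an arbitrary extrapolation, computed from function values and gradients at the visited points. For every prescribed schedule of interruptions, we determine the exact dimension-free minimax error of deterministic methods, in functional value for convex problems and in distance for strongly convex ones. In particular, the leading constant of Iutzeler and Malick's bound for alternated extrapolation can be divided by 4, using one more gradient per extrapolation, and by no more.

We then let the method choose when to place $k$ extrapolations among $N$ steps, for a known strong convexity modulus with $0<\gamma\mu\le1/2$. A deterministic method, however adaptive, gains at most a factor 4 per extrapolation in worst-case squared distance. With random timing, the gain per extrapolation is of order $\gamma\mu N/k$ in expectation, as this ratio grows. A one-dimensional construction gives a lower bound for all randomized methods with the same leading constant.

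## 1 Introduction

We are interested in the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\tag{1}$$

with $f$ and $g$ convex and $f$ smooth, and in the iterations of the proximal gradient operator

$$\mathsf T(x):=\operatorname{prox}_{\gamma g}\big(x-\gamma\nabla f(x)\big).$$

FISTA [2] extrapolates after every application of $\mathsf T$. Iutzeler and Malick [1, Sec. 4.3] showed that every other application is enough. Started within distance $R$ of a minimizer, their alternated extrapolation has an error bound equivalent to $8R^2/(\gamma N^2)$ after $N$ steps. They close by suggesting other intermittent schemes. Restarted nonlinear acceleration [3] has this form too, with coefficients fitted to the iterates. We ask how well any such scheme can perform.

**Known Limits of Extrapolation.** The two extreme cases are well understood. Tight bounds without extrapolation are given in [4, 5]. When every oracle call can be placed freely, the exact complexity is known for smooth [6–9], composite [10, 11] and proximal [10, 12, 13] minimization. These lower bounds count oracle calls only, so they do not detect a shortage of extrapolations.

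Between the extremes, Luner and Grimmer [14] show that a simple final extrapolation of gradient descent is worth about $\sqrt{N/\log N}$ steps. The preprint [15] obtains exact worst-case values for particular rules repeated after blocks of steps. Randomization is known to improve on predetermined stepsizes or coefficients [16, 17]. We are not aware of a minimax result over all rules for a general schedule, or of a sharp bound for random timing.

**Contributions and Outline.** Section 2 defines the class of methods. Section 3 shows that $m$ uninterrupted steps are worth exactly one proximal step on $F$ with a larger parameter. This yields the exact deterministic complexity of every schedule (Theorem 3.3). For convex problems and one extrapolation every $m$ steps, it is equivalent to $mR^2/(\gamma N^2)$.

Section 4 lets the method choose when to extrapolate, for $\mu$-strongly convex $f$ with $0<\gamma\mu\le1/2$. Put $\rho=1-\gamma\mu$. For fixed $k$ and $N\to\infty$, Theorem 4.1 gives the following minimax values of $\mathbb E\|\hat x-x^\star\|^2/R^2$.

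| No extrapolation | $k$ extrapolations, deterministic | $k$ extrapolations, randomized |
|:-:|:-:|:-:|
| $\rho^{2N}$ | $\sim 4^{-k}\rho^{2N}$ | $\sim\dfrac{k!}{\big((1-\rho^2)N\big)^k}\,\rho^{2N}$ |

Moreover, a single inertial step at a random time eventually beats every deterministic method with a bounded number of extrapolations. Section 5 treats extrapolation from the iterates alone, gradient descent, and adaptive timing without strong convexity.

## 2 Preliminaries: Assumptions and Class of Methods

**Assumption 1.**

(i) $f$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu<L$;

(ii) $g$ is convex, proper and lower semi-continuous;

(iii) $F$ has a minimizer $x^\star$, of value $F^\star$, with $\|x_0-x^\star\|\le R$;

(iv) $0<\gamma\le1/L$, and we set $\rho:=1-\gamma\mu$.

A *method* maintains a current point, initially $x_0$, and has two moves. A *step* replaces the current point $x$ by $\mathsf T(x)$. An *extrapolation* replaces it by any point. The method knows $\mu,L,\gamma,R$, and it observes $f$, $\nabla f$ and $g$ at every point that it occupies. Its output $\hat x$ is its last point.

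A method is *deterministic* if its decisions are functions of its observations, and *randomized* if they may also depend on a random seed. A *run* is a sequence $y_0,y_1=\mathsf T(y_0),\dots,y_m$ of consecutive steps. Worst cases are taken over all problems satisfying Assumption 1, in all dimensions.

Multiplying $f$ and $g$ by $\gamma$, **we take $\gamma=1$ in all lemmas, algorithms and proofs**. Then $L\le1$ and $\mu=1-\rho$, and $\mathsf T$ is $\rho$-Lipschitz. The function $f_0:=f-\frac\mu2\|\cdot\|^2$ is convex and $\rho$-smooth. We write $\tau(m):=\sum_{i=0}^{m-1}\rho^i$.

Along a run, the method can compute

$$p_i:=\rho y_{i-1}-y_i,\qquad s_i:=p_i+\nabla f_0(y_i)-\nabla f_0(y_{i-1}).$$

Translating the problem by a vector $u$ adds $-\mu u$ to both, so the algorithms below commute with translations. **For upper bounds we therefore assume $x^\star=0$ and $F^\star=0$.** Then $\Psi:=f_0+g$ is convex and nonnegative, and $\Psi(0)=0$. We use the convention $0\cdot\infty=0$.

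The next lemma is a variant of the descent estimates of [5]. It is proved in the appendix.

**Lemma 2.1 (Minorants along a run).** *There are $d_i,d_i'\ge0$ such that $\ell_i:=\langle p_i,\cdot\rangle-d_i$ and $\ell_i':=\langle s_i,\cdot\rangle-d_i'$ are minorants of $\Psi$, with $\ell'_i(y_i)=\Psi(y_i)$. Both for $(p,d)=(s_i,d_i')$ and for $(p,d)=(p_{i+1},d_{i+1})$,*

$$d_i-d\le\langle p_i-p,y_{i-1}\rangle-\frac1{2\rho}\|p_i-p\|^2.\tag{2}$$

## 3 Extrapolation on a Prescribed Schedule

A method has *schedule* $(m_1,\dots,m_r)$ if it performs $r$ runs of these positive lengths. It may extrapolate before each run and after the last one. We first show what a run guarantees, and then build functions on which it yields nothing more.

### 3.1 A Run Acts as One Proximal Step

For a run of length $m$, put $h_i=\rho^{-i}$, $H_i=\sum_{l=1}^ih_l$ and $\lambda=H_m$. Note that $1+\mu\lambda=\rho^{-m}$. Define the increasing sequence

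$$D_0=0,\qquad D_i=\frac{H_i}{2\lambda-H_{i-1}}\quad(1\le i\le m),\qquad D_{m+1}=1.$$

For $\mu=0$, these are the multipliers of Drori and Teboulle [4]. With $w_i=D_i-D_{i-1}$, we summarize the run by

$$P:=\sum_{i=1}^mw_ip_i+w_{m+1}s_m.\tag{3}$$

**Lemma 3.1 (Run inequality).** *For all $x$,*

$$\Psi(x)\ge(1+\mu\lambda)\Psi(y_m)+\langle P,x-y_0\rangle+\lambda\|P\|^2.$$

*Proof.* In this proof, $(p_{m+1},d_{m+1})$ stands for $(s_m,d_m')$. Let $C_i=\rho^{1-i}D_i$, so that $C_i-C_{i-1}\ge w_i$. Averaging the minorants and using $d_i\ge0$ gives

$$\Psi(x)\ge\langle P,x\rangle-\sum_{i=1}^{m+1}(C_i-C_{i-1})d_i=\langle P,x\rangle-C_{m+1}d_{m+1}-\sum_{i=1}^mC_i(d_i-d_{i+1}).$$

Set $\tilde y_i=\rho^{-i}y_i=y_0-\sum_{l\le i}h_lp_l$ and $b_i=\langle p_i,\tilde y_{i-1}\rangle$. By Lemma 2.1, $C_{m+1}d_{m+1}=b_{m+1}-\rho^{-m}\Psi(y_m)$ and

$$C_i(d_i-d_{i+1})\le D_i\Big[b_i-b_{i+1}-\frac{h_i}2\big(\|p_i\|^2+\|p_{i+1}\|^2\big)\Big].$$

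The terms in $b$ add up to $\sum_iw_ib_i$. Hence $\Psi(x)\ge\rho^{-m}\Psi(y_m)+\langle P,x-y_0\rangle+Q$, where

$$Q=\sum_{l<i}w_ih_l\langle p_i,p_l\rangle+\frac12\sum_{i=1}^mD_ih_i\big(\|p_i\|^2+\|p_{i+1}\|^2\big).$$

Write $Q-\lambda\|P\|^2=\sum_{i,l}M_{il}\langle p_i,p_l\rangle$ with $M$ symmetric. The definition of $D_i$ gives

$$w_i(2\lambda-H_{i-1})=h_i+D_{i-1}h_{i-1}\qquad(1\le i\le m).\tag{4}$$

Thus $M_{il}=w_i(h_l/2-\lambda w_l)\le0$ for $l<i$. For $i\le m$, the sum of row $i$ is

$$\tfrac12\big[w_iH_{i-1}+h_i(1-D_i)+D_ih_i+D_{i-1}h_{i-1}\big]-\lambda w_i,$$

which vanishes by (4). The sum of all entries is $\sum_lh_l(1-D_l)+\sum_lh_lD_l-\lambda=0$, so the last row also sums to zero. Therefore

$$Q-\lambda\|P\|^2=-\sum_{l<i}M_{il}\|p_i-p_l\|^2\ge0.\qquad\square$$

### 3.2 Functions that Reveal One Direction per Run

We adapt the zero-chain constructions of [9, 10], with a resisting oracle as in [18]. Here the next direction must stay hidden during a whole run, whose length may be unknown when it starts.

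**Lemma 3.2 (Hard functions).** *Let a deterministic method begin with $r$ runs, each followed by an extrapolation. Their lengths $m_j\ge0$ may be chosen adaptively. Let $c_j,\xi_j>0$, $1\le j\le r+1$, satisfy*

$$c_j\ge\mu\xi_j\quad(j\le r+1),\qquad c_{j+1}\xi_{j+1}\le(c_j-\mu\xi_j)\big(\xi_j-\tau(m_j)c_j\big)\quad(j\le r).\tag{5}$$

*Here $c_j$ may depend on $m_1,\dots,m_{j-1}$, and $\xi_j$ on $m_1,\dots,m_{\min(j,r)}$. Then there are orthonormal vectors $e_1,\dots,e_{r+1}\in\mathbb R^{2r+2}$ and a problem with $x_0=0$ and $f=\frac\mu2\|\cdot\|^2$ such that:*

*(a) $x^\star=\sum_j\xi_je_j$ is a minimizer;*

*(b) the point $x_{r+1}$ chosen after run $r$ is orthogonal to $e_{r+1}$;*

*(c) every subgradient $v$ of $g$ satisfies $\langle v,e_{r+1}\rangle\ge-c_{r+1}$;*

*(d) if $\mu=0$, then $F(x_{r+1})-F^\star\ge c_{r+1}\xi_{r+1}$.*

*Proof.* Write $x[j]=\langle x,e_j\rangle$ and define

$$\begin{aligned}
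\phi_1(x)&=-c_1x[1],\\
\phi_{j+1}(x)&=\phi_j(x)+(c_j-\mu\xi_j)\big(x[j]-\tau(m_j)c_j\big)-c_{j+1}x[j+1]\qquad(j\le r),\\
\phi_{r+2}(x)&=\phi_{r+1}(x)+(c_{r+1}-\mu\xi_{r+1})\big(x[r+1]-\xi_{r+1}\big).
\end{aligned}$$

Let $g_j=\max_{i\le j}\phi_i$ and $g=g_{r+2}$. The gradients are

$$\nabla\phi_j=-\mu\sum_{i<j}\xi_ie_i-c_je_j\quad(j\le r+1),\qquad\nabla\phi_{r+2}=-\mu x^\star,$$

which gives (c). By (5), $\phi_1(x^\star)\le\dots\le\phi_{r+1}(x^\star)=\phi_{r+2}(x^\star)$. Hence $-\mu x^\star\in\partial g(x^\star)$, which is (a).

We choose the vectors $e_j$ as the method proceeds. Once the starting point $x_j$ of run $j$ is known, take $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and $x_1,\dots,x_j$. This determines $g_j$, and we use $g_j$ for all values and steps of run $j$. Choose $e_{r+1}$ in the same way, which gives (b).

These answers agree with $g$. Indeed, $x_j$ is orthogonal to $e_j,\dots,e_{r+1}$. The subgradients of $g_j$ lie in the span of $e_1,\dots,e_j$ and have $j$-th coordinate at least $-c_j$. So $y_i[j]\le\rho y_{i-1}[j]+c_j$, and run $j$ stays in the set

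$$\big\{x:\ x[j]\le\tau(m_j)c_j,\ \ x[i]=0\text{ for }j<i\le r+1\big\}.$$

On this set $\phi_j\ge\phi_{j+1}\ge\dots\ge\phi_{r+2}$, so $g=g_j$. Since $g\ge g_j$ everywhere, the computed proximal points of $g_j$ are also those of $g$.

Finally, if $\mu=0$, then $F(x_{r+1})-F^\star\ge\phi_{r+1}(x_{r+1})-\phi_{r+1}(x^\star)=c_{r+1}\xi_{r+1}$. $\square$

### 3.3 Exact Complexity

Given a schedule, set $\lambda_j=\gamma\sum_{i=1}^{m_j}\rho^{-i}$, $A_0=0$ and $B_j=1+2\mu A_j$. Define $a_j>0$ and $A_j$ by

$$a_j^2=2\lambda_jB_{j-1}(A_{j-1}+a_j),\qquad A_j=(1+\mu\lambda_j)(A_{j-1}+a_j).\tag{6}$$

Our algorithm starts with $z_0=\bar y_0=x_0$ and iterates

$$x_j=\frac{A_{j-1}\bar y_{j-1}+a_jz_{j-1}}{A_{j-1}+a_j},\qquad\bar y_j=\mathsf T^{m_j}(x_j),\qquad z_j=\frac{B_{j-1}z_{j-1}-a_jP_j}{B_{j-1}+\mu a_j},\tag{7}$$

where $P_j$ is the vector (3) of run $j$. The outer recursion follows the optimal methods of [8, 12, 13].

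**Theorem 3.3 (Exact complexity of a schedule).** *Under Assumption 1, consider the deterministic methods with schedule $(m_1,\dots,m_r)$.*

*(i) If $\mu=0$, the minimax value of $F(\hat x)-F^\star$ is $R^2/(2A_r)$. It is attained by (7) with $\hat x=\bar y_r$.*

*(ii) If $\mu>0$, the minimax value of $\|\hat x-x^\star\|^2$ is $R^2/B_r$. It is attained by (7) with $\hat x=z_r$.*

*Proof.* For a given $j$, abbreviate $A=A_{j-1}$, $B=B_{j-1}$ and $a=a_j$. From (6),

$$A_j=A+a+\frac{\mu a^2}{2B},\qquad B_j=\frac{(B+\mu a)^2}B.\tag{8}$$

*Upper bounds.* Apply Lemma 3.1 to run $j$ at $x=A\bar y_{j-1}/(A+a)$. Convexity and $\Psi(0)=0$ give $(A+a)\Psi(x)\le A\Psi(\bar y_{j-1})$, so

$$A\Psi(\bar y_{j-1})\ge A_j\Psi(\bar y_j)-a\langle P_j,z_{j-1}\rangle+\frac{a^2}{2B}\|P_j\|^2.$$

Add $\frac B2\|z_{j-1}\|^2$ to both sides and complete the square. By (8), the quantity $A_j\Psi(\bar y_j)+\frac{B_j}2\|z_j\|^2$ is nonincreasing in $j$. It is at most $R^2/2$ for $j=0$, which proves both upper bounds.

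*Lower bounds.* For $j\le r$ and a scale $\beta_1>0$, set

$$\omega_j=\frac a{B+\mu a},\qquad\beta_{j+1}=\beta_j\,\frac{A+\omega_j/2}{A_j},\qquad\xi_j=\sqrt{\beta_j\omega_j},\qquad c_j=\sqrt{\beta_j/\omega_j},$$

and require $c_{r+1}\xi_{r+1}=\beta_{r+1}$. We have $c_j\ge\mu\xi_j$ because $\mu\omega_j<1$. Since $\tau(m_j)=\lambda_j/(1+\mu\lambda_j)$, (6) gives $A_j\tau(m_j)=a^2/(2B)$. Then (8) and $B=1+2\mu A$ yield

$$A_j(1-\mu\omega_j)\Big(1-\frac{\tau(m_j)}{\omega_j}\Big)=(1-\mu\omega_j)\Big(A+\frac a2\Big)=A+\frac{\omega_j}2.$$

This is the second condition in (5), with equality. Summing the identities $A_j\beta_{j+1}=A_{j-1}\beta_j+\xi_j^2/2$ gives

$$\|x^\star\|^2=2A_r\beta_{r+1}+\xi_{r+1}^2.$$

In each case below, we choose $\beta_1$ so that $\|x^\star\|=R$.

If $\mu=0$, take any $\xi_{r+1}\in(0,R)$. Lemma 3.2(d) gives $F(\hat x)-F^\star\ge(R^2-\xi_{r+1}^2)/(2A_r)$, and we let $\xi_{r+1}\to0$.

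If $\mu>0$, take $c_{r+1}=\mu\xi_{r+1}$. Then $R^2=B_r\xi_{r+1}^2$, and Lemma 3.2(b) gives $\|\hat x-x^\star\|\ge\xi_{r+1}$. $\square$

Suppose that all runs have length $m$, so $N=mr$. Let $t_0=0$ and $t_j=\big(1+\sqrt{1+4t_{j-1}^2}\big)/2$. For $\mu=0$ we get $A_r=2\gamma mt_r^2$, and the minimax error is

$$\frac{R^2}{4\gamma m\,t_r^2}\sim\frac{mR^2}{\gamma N^2}\qquad(r\to\infty).\tag{9}$$

The guarantee of [1] after an initial step and $r$ runs of length two is $R^2/(2\gamma t_r^2)$, four times the value (9).

For $\mu>0$, (6) shows that $\mu a_j/B_{j-1}$ tends to the positive root of $u^2=(\rho^{-m}-1)(1+2u)$. By (8), the optimal contraction of the distance per run tends to $1-\sqrt{1-\rho^m}$. No deterministic nonlinear acceleration restarted every $m$ steps has a better global guarantee.

## 4 Choosing When to Extrapolate

An *$(N,k)$-method* makes at most $N$ steps and at most $k$ extrapolations, in an order that it may choose as it goes. Let $\mathcal D(N,k)$ be the minimax value of $\|\hat x-x^\star\|^2/R^2$ over deterministic $(N,k)$-methods. Let $\mathcal R(N,k)$ be the minimax value of its expectation over randomized ones, the problem being fixed before the seed is drawn.

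**Theorem 4.1 (Deterministic and random timing).** *Let Assumption 1 hold with $0<\gamma\mu\le1/2$, and let $1\le k\le N$.*

*(i) We have*

$$4^{-k}\rho^{2N}\le\mathcal D(N,k)\le\big(2-\rho^{\lfloor N/k\rfloor}\big)^{-2k}\rho^{2N}.$$

*(ii) As $\sigma:=\gamma\mu N/k\to\infty$, uniformly in the other parameters,*

$$\mathcal R(N,k)=k!\left(\frac{1+o(1)}{(1-\rho^2)N}\right)^k\rho^{2N}.$$

*The lower bound already holds in dimension one.*

*(iii) The upper bound in (ii), multiplied by $(1+1/\rho)^k\le3^k$, is achieved using only randomly timed inertial steps $y_i+\frac\rho{1-\rho}(y_i-y_{i-1})$.*

The proof occupies the rest of this section.

### 4.1 Deterministic Timing

Append trivial extrapolations if necessary, so that the method has $k+1$ runs, of lengths $m_j\ge0$. Use Lemma 3.2 with $r=k$ and

$$c_1=\mu R,\qquad c_{j+1}=\tfrac12\rho^{m_j}c_j,\qquad\mu\xi_j=c_j-c_{j+1}\quad(j\le k),\qquad\mu\xi_{k+1}=c_{k+1}.$$

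As $\mu\tau(m_j)=1-\rho^{m_j}$, the right side of the second condition in (5) equals $c_{j+1}^2/\mu$. So (5) holds. Also $\|x^\star\|\le\sum_j\xi_j=R$.

By (b) and (c), the last run ends with $\hat x[k+1]\le(1-\rho^{m_{k+1}})\xi_{k+1}$. Hence

$$\|\hat x-x^\star\|\ge\rho^{m_{k+1}}\xi_{k+1}\ge2^{-k}\rho^NR.$$

For the upper bound, use (7) with $k$ runs of lengths at least $\lfloor N/k\rfloor$ and total length $N$. Since $x_1=x_0$, this takes $k$ extrapolations, including the move to $z_k$. From (6), $a_j\ge2\lambda_jB_{j-1}$. Then (8) gives $\sqrt{B_j/B_{j-1}}\ge2\rho^{-m_j}-1$. This proves (i).

### 4.2 An Algorithm with Random Timing

The hard function above changes slope exactly where each run stops. The next lemma shows that no single function can be bad for many different stopping times.

**Lemma 4.2 (Summability over stopping times).** *Every run, continued indefinitely, satisfies*

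$$\sum_{i\ge1}\rho^{-2i}\Big[(\rho-\rho^i)\|p_i\|^2+(1-\rho^i)\|s_i\|^2\Big]\le\mu\|y_0\|^2.$$

*Proof.* Using $d_i'\ge0$, then (2) and $y_i=\rho y_{i-1}-p_i$, we obtain

$$\Psi(y_i)\le\langle s_i,y_i\rangle-\rho d_i'\le\rho\,\ell_i(y_{i-1})-\tfrac12\|p_i\|^2-\tfrac12\|s_i\|^2.\tag{10}$$

The number $\ell_i(y_{i-1})$ is at most $\langle p_i,y_{i-1}\rangle$ and at most $\Psi(y_{i-1})$. Since $\tau(i)=1+\rho\tau(i-1)$,

$$2\rho\,\tau(i)\,\ell_i(y_{i-1})\le2\rho\langle p_i,y_{i-1}\rangle+2\rho^2\tau(i-1)\Psi(y_{i-1}).$$

Moreover, $2\rho\langle p_i,y_{i-1}\rangle=\rho^2\|y_{i-1}\|^2-\|y_i\|^2+\|p_i\|^2$. Put $V_i=\|y_i\|^2+2\tau(i)\Psi(y_i)\ge0$. Multiplying (10) by $2\tau(i)$ now gives

$$V_i+(\tau(i)-1)\|p_i\|^2+\tau(i)\|s_i\|^2\le\rho^2V_{i-1}.$$

Multiply by $\mu\rho^{-2i}$ and sum over $i$. $\square$

For the rest of Section 4, fix $\varepsilon_0\in(0,1/2)$. Let $q$ be the least integer with $\varepsilon:=\rho^q\le\varepsilon_0$. Since $\rho\ge1/2$,

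$$\varepsilon>\varepsilon_0/2,\qquad\mu q\le1+\log(1/\varepsilon_0).\tag{11}$$

After a run of length $i$, we extrapolate to

$$\zeta_i:=-\frac{(\rho-\rho^i)p_i+(1-\rho^i)s_i}{\mu(1+\rho-2\rho^i)}.$$

For $i>q$ we have $\mu(1+\rho-2\rho^i)\ge\pi:=(1-\rho^2)(1-\varepsilon)$. Lemma 4.2 and the convexity of $\|\cdot\|^2$ give

$$\sum_{i>q}\rho^{-2i}\|\zeta_i\|^2\le\|y_0\|^2/\pi.\tag{12}$$

The algorithm draws $(m_1,\dots,m_k)$ uniformly among the $\binom{N-kq}k$ integer tuples with all $m_j>q$ and $\sum_jm_j\le N$. Such tuples exist when $\sigma$ is large. It performs these runs, each followed by the extrapolation $\zeta_{m_j}$, and then takes the remaining steps.

Those last steps multiply the squared distance by at most $\rho^{2(N-\sum_jm_j)}$. Summing with (12) over $m_k$, then over $m_{k-1}$, and so on, we get

$$\mathbb E\|\hat x\|^2\le\frac{\rho^{2N}R^2}{\pi^k\binom{N-kq}k}\le\frac{k!\,\rho^{2N}R^2}{\big[\pi\,(N-k(q+1))\big]^k}.$$

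By (11), $k(q+1)/N\to0$ as $\sigma\to\infty$. Since $\varepsilon_0$ is arbitrary, this is the upper bound in (ii).

The inertial point in (iii) is $-p_i/\mu$. Dropping the terms in $s_i$ from Lemma 4.2 gives (12) for this point, with $\pi$ replaced by $\rho(1-\rho)(1-\varepsilon)=\pi/(1+1/\rho)$. This proves (iii).

### 4.3 A Lower Bound for All Randomized Methods

We work on the real line with $f(x)=\mu x^2/2$. The iterates will head towards an apparent minimizer, and a kink may be hidden just ahead of them. An extrapolation that stops well short of the apparent minimizer gains only a bounded factor. Any other extrapolation overshoots the kink, and the same situation then arises in the opposite direction.

**The functions.** A *state* is a triple $S=(g,b,a)$ with $b\ne a$, where $g$ is convex and piecewise affine. On the segment between $b$ and $a$, it must coincide with an affine function $\ell$ of slope $-\mu a$. Then $\ell\le g$, and $a$ minimizes $f+g$.

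Let $b_i=a+\rho^i(b-a)$. Let $I_i$ be the closed half-line with endpoint $b_i$ that does not contain $a$. The map $\mathsf T$ is nondecreasing and sends $b_i$ to $b_{i+1}$, so

$$I_i\subset I_{i+1},\qquad\mathsf T(I_i)\subset I_{i+1}.\tag{13}$$

For an integer $\theta\ge q$, define $S^\theta=(g',b',a')$ by

$$a'=a+(1-\varepsilon)\rho^\theta(b-a),\qquad b'=b_{\theta+q},\qquad g'=\max(g,\ell'),$$

where $\ell'(x)=\ell(x)+\mu(a-a')(x-a')$. The slope of $\ell'$ is $-\mu a'$, and $g'=\ell'$ between $a'$ and $b'$. So $S^\theta$ is a state, of opposite orientation, with

$$|b'-a'|=(1-2\varepsilon)\rho^\theta|b-a|.\tag{14}$$

Its half-line of index $0$ contains the complement of $I_{\theta+q}$.

A *word* is a finite, possibly empty, sequence $w=(\theta_1,\dots,\theta_j)$ of integers $\ge q$. Applying the construction letter by letter gives a state $(g^w,b^w,a^w)$, with $g^w\ge g$ and $a^w$ between $b$ and $a$.

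**Lemma 4.3 (Kinks are hidden).** *If $w$ has first letter $\theta_1$, then $g^w=g$ on $I_{\theta_1}$.*

*Proof.* By symmetry, assume $b<a$. Put $\Delta=\rho^{\theta_1}(a-b)$, so that $I_{\theta_1}=(-\infty,a'-\varepsilon\Delta]$. On this set $\ell'\le\ell$, which settles words of length one.

A second letter produces a state $(g'',b'',a'')$ with

$$a'<b''<a'',\qquad a''-a'\le\varepsilon\Delta,\qquad a-a''\ge\varepsilon\Delta.$$

On $I_{\theta_1}$, its new affine piece satisfies

$$\ell''(x)-\ell(x)=\mu\big[(a-a'')(x-a')+(a''-a')^2\big]\le0.$$

This settles words of length two. For longer words, induction on the length, applied to $(g'',b'',a'')$, gives $g^w=g''$ on $(-\infty,b'']\supset I_{\theta_1}$. $\square$

**The weights.** Let $\nu(w)$ be the number of letters of $w$ that exceed $q$, and set

$$\Lambda=\frac{\varepsilon^{-4}}{1-\rho^2},\qquad C=\frac{(1-2\varepsilon)^2(1-\varepsilon^2)}{1-\rho^2}.$$

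Let $W(i,N,k)$ be the set of words of length at most $k$ and sum at most $N+i+2kq$ whose first letter, if any, is at least $i$.

**Lemma 4.4 (Weighted lower bound).** *Take a state $S$, integers $i,N,k\ge0$, and a deterministic $(N,k)$-method started at a point of $I_i$. If $\hat x^w$ denotes its output on $f+g^w$, then*

$$\sum_{w\in W(i,N,k)}\Lambda^{k-\nu(w)}|\hat x^w-a^w|^2\ge C^kE,\qquad\text{where }E:=\rho^{2(N+i)}|b-a|^2.$$

*Proof.* We use induction on $k$. Run the method on $f+g$. If it never extrapolates, it ends in $I_{i+N}$ by (13). The empty word then contributes at least $\Lambda^kE\ge C^kE$. This covers $k=0$.

Otherwise, it takes $m$ steps and then extrapolates to a point $x$. Put $j=i+m$. All points occupied before this extrapolation lie in $I_j$. If $w$ is empty or has first letter at least $j$, then $g^w=g$ on $I_j$ by Lemma 4.3, and $g^w\ge g$ everywhere. On all these problems the method therefore makes the same steps, sees the same values, and moves to the same $x$. Its continuation is one and the same deterministic $(N-m,k-1)$-method started at $x$.

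*Case 1: $x\in I_{j+2q}$.* Apply the induction hypothesis to $S$ with parameters $(j+2q,N-m,k-1)$. The words involved belong to $W(i,N,k)$, where their weights are $\Lambda$ times larger. They contribute at least $\Lambda\varepsilon^4C^{k-1}E\ge C^kE$.

*Case 2: $x\notin I_{j+2q}$.* Let $\theta$ be an integer with $\max(j,q)\le\theta\le j+q$. Then $x\notin I_{\theta+q}$, so $x$ lies in the half-line of index $0$ of $S^\theta$. Apply the induction hypothesis to $S^\theta$ with parameters $(0,N-m,k-1)$. Prefixing $\theta$ to the words involved gives words of $W(i,N,k)$. By (14), they contribute at least

$$(1-2\varepsilon)^2\rho^{2(\theta-j)}C^{k-1}E,$$

and $\Lambda\ge1$ times this amount when $\theta=q$.

If $j\ge q$, we sum over $\theta=j,\dots,j+q$ and use $\sum_{u=0}^q\rho^{2u}\ge(1-\varepsilon^2)/(1-\rho^2)$. If $j<q$, the value $\theta=q$ is enough, since $\Lambda(1-2\varepsilon)^2\varepsilon^2\ge C$. $\square$

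**End of the proof of Theorem 4.1.** Start from the state with $b=x_0=0$, $a=R$ and $g(x)=-\mu Rx$. Every $f+g^w$ then satisfies Assumption 1.

Put $N'=N+2kq$, and count the words of $W(0,N,k)$ with $\nu(w)=j$. There are at most $(N')^j/j!$ choices for the sequence of letters exceeding $q$. There are $\binom{k+1}{k-j}$ ways to insert at most $k-j$ letters $q$ into it. As $k!/j!\le k^{k-j}$, the total weight is at most

$$\sum_{j=0}^k\binom{k+1}{k-j}\Lambda^{k-j}\frac{(N')^j}{j!}\le\frac{(N')^k}{k!}\Big(1+\frac{\Lambda k}N\Big)^{k+1}.$$

For a randomized method, Lemma 4.4 holds for every value of the seed, hence in expectation. Dividing by the total weight and using $k+1\le2k$, we get

$$\mathcal R(N,k)\ge k!\left(\frac C{(N+2kq)(1+\Lambda k/N)^2}\right)^k\rho^{2N}.$$

By (11), $kq/N$ and $\Lambda k/N$ are $O(1/\sigma)$, with constants depending only on $\varepsilon_0$. Let $\sigma\to\infty$ and then $\varepsilon_0\to0$. $\square$

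Part (ii) concerns extrapolations separated by many multiples of $1/(\gamma\mu)$ steps. In this regime the ratio $\mathcal D/\mathcal R$ is unbounded, although both quantities have the same logarithm to leading order.

## 5 Extensions

### 5.1 Extrapolation from the Iterates Alone

The vector (3) uses $\nabla f$ at the last point of the run, which costs one additional gradient. The extrapolations of [1] only combine past iterates. This restriction costs at most half a step per run.

**Proposition 5.1 (No additional gradient).** *Let Assumption 1 hold with $\mu=0$, and define $A_r$ by (6) with $\lambda_j=\gamma(m_j-\gamma L/2)$. Some method with schedule $(m_1,\dots,m_r)$, whose extrapolations are fixed linear combinations of past iterates, satisfies $F(\hat x)-F^\star\le R^2/(2A_r)$.*

*Proof.* Take $\lambda=m-L/2$, $D_i=i/(2\lambda-i+1)$ for $i<m$, $D_m=1$, and $P=\sum_{i\le m}w_ip_i$. The $L$-smoothness of $f$ and the formula for $\ell_m$ in the appendix give $\ell_m(y_m)\ge\Psi(y_m)-\frac L2\|p_m\|^2$. Equivalently,

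$$d_m\le\langle p_m,y_{m-1}\rangle-\Psi(y_m)-(1-L/2)\|p_m\|^2.$$

Repeat the proof of Lemma 3.1 with last index $m$ in place of $m+1$, using this bound for the last term. The form $Q$ gains the term $(1-L/2)\|p_m\|^2$. Identity (4) holds for $i<m$, and the entries of $M$ sum to $(m-1)+(1-L/2)-\lambda=0$. So the run inequality holds with this $\lambda$, and the analysis of (7) is unchanged. $\square$

Within the linear class of [1], the best possible improvement of their leading constant thus lies between $4-\gamma L\ge3$ and $4$. We do not determine it exactly.

### 5.2 Gradient Descent

**Proposition 5.2 (Smooth case).** *Restrict Assumption 1 to $g=0$, $\mu>0$ and $\gamma=1/L$. Suppose that $f(x)$ and $\nabla f(x)$ are observed only when a step is taken from $x$. Then Theorem 3.3(ii) and, for $\mu/L\le1/2$, Theorem 4.1 remain true. The upper bounds use only linear combinations of iterates.*

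*Proof.* Each of our hard problems has the form $\frac\mu2\|\cdot\|^2+g$. Let $e$ be the Moreau envelope of $g$ with parameter one, and set

$$\tilde f(x)=\tfrac\mu2\|x\|^2+\rho^{-1}e(\rho x).$$

This function is $\mu$-strongly convex and $1$-smooth, and $x-\nabla\tilde f(x)=\mathsf T(x)$. So it has the same minimizer. Its value and gradient at $x$ are determined by $x$, $\mathsf T(x)$ and $g(\mathsf T(x))$. The lower bounds therefore transfer.

Conversely, given $f$, the function $x\mapsto\rho f_0(x/\rho)$ is convex and $1$-smooth. Every such function is the Moreau envelope of a proper lower semi-continuous convex function $\phi$ [20, Ch. 18]. Then $x-\nabla f(x)=\operatorname{prox}_\phi(\rho x)$. We apply our algorithms to the pair $(\frac\mu2\|\cdot\|^2,\phi)$, for which $s_i=p_i$. $\square$

Here $\zeta_i=y_{i-1}-\nabla f(y_{i-1})/\mu$. The method of Section 4.2 thus replaces $k$ randomly placed stepsizes $1/L$ by $1/\mu$. Periodic steps of this length were studied in [19] under assumptions on the spectrum of the Hessian.

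### 5.3 Adaptive Timing without Strong Convexity

**Proposition 5.3 (Convex case).** *Let $\mu=0$, $1\le k\le N$ and $\eta=k^{-1/3}$. For every deterministic $(N,k)$-method, some problem satisfying Assumption 1 has*

$$F(\hat x)-F^\star\ge\frac{R^2}{(1+3\eta)(1+5\eta)\,\gamma Nk}.$$

*Proof.* Let $M=\lceil\eta^2N\rceil\le2\eta^2N$. Insert trivial extrapolations after every $M$-th step and, as needed, at the end. The method then has $r=k+1+\lfloor N/M\rfloor$ runs of lengths $m_j\le M$, each followed by an extrapolation. Note that $r+1\le(1+3\eta)k$.

Take $\xi_j=R/\sqrt{r+1}$ and $c_j=\xi_j/\kappa_j$, where

$$\kappa_1=M(1+1/\eta),\qquad\kappa_{j+1}=\frac{\kappa_j^2}{\kappa_j-m_j}.$$

Then (5) holds. Since $\kappa_j\ge\kappa_1$, we have $\kappa_{j+1}\le\kappa_j+(1+\eta)m_j$. With $\kappa_1\le4\eta N$, this gives $\kappa_{r+1}\le(1+5\eta)N$. Lemma 3.2(d) bounds the error below by $R^2/((r+1)\kappa_{r+1})$. $\square$

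When $k$ divides $N$ and $k\to\infty$, this matches (9). Adaptive deterministic timing therefore does not improve the leading constant, and the rate $1/N^2$ requires a number of extrapolations proportional to $N$.

## 6 Conclusion

For deterministic methods, an uninterrupted run of proximal gradient steps has the minimax value of one longer proximal step. This gives the exact complexity of every schedule and limits the improvement of alternated extrapolation to a factor 4. On strongly convex problems with rare extrapolations, random timing does better than every deterministic rule by an unbounded factor, and we have found the optimal gain per extrapolation to leading order.

The randomized complexity remains open when $\gamma\mu N/k$ stays bounded, in particular for $\mu=0$. So does the exact constant for composite methods that only combine iterates.

## Appendix: Proof of Lemma 2.1

Let $u_i=\nabla f_0(y_i)$. The optimality condition of the proximal step gives $v_i:=p_i-u_{i-1}\in\partial g(y_i)$, and $s_i=u_i+v_i$. Define

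$$\begin{aligned}
\ell_i(x)&=f_0(y_{i-1})+\langle u_{i-1},x-y_{i-1}\rangle+g(y_i)+\langle v_i,x-y_i\rangle,\\
\ell_i'(x)&=\Psi(y_i)+\langle s_i,x-y_i\rangle.
\end{aligned}$$

Both are minorants of $\Psi$ by convexity, so $\Psi(0)=0$ gives $d_i,d_i'\ge0$. The standard inequality for convex $\rho$-smooth functions [20, Th. 18.15] yields

$$(\ell_i-\ell_i')(y_{i-1})=f_0(y_{i-1})-f_0(y_i)-\langle u_i,y_{i-1}-y_i\rangle\ge\frac{\|u_{i-1}-u_i\|^2}{2\rho}=\frac{\|p_i-s_i\|^2}{2\rho}.$$

This is (2) for $(s_i,d_i')$.

Next, put $\Delta=p_i-p_{i+1}$ and $\delta=s_i-p_{i+1}=v_i-v_{i+1}$. We have $\ell_i'(y_i)\ge\ell_{i+1}(y_i)$ and $\rho(y_{i-1}-y_i)=y_i-y_{i+1}+\Delta$. The monotonicity of $\partial g$ gives $\langle\delta,y_i-y_{i+1}\rangle\ge0$. Hence

$$(\ell_i'-\ell_{i+1})(y_{i-1})\ge\langle\delta,y_{i-1}-y_i\rangle\ge\langle\delta,\Delta\rangle/\rho.$$

Adding the last two displays, with $p_i-s_i=\Delta-\delta$, gives

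$$(\ell_i-\ell_{i+1})(y_{i-1})\ge\frac{\|\Delta\|^2+\|\delta\|^2}{2\rho}.$$

This implies (2) for $(p_{i+1},d_{i+1})$. $\square$
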